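# Near-optimal threshold blocking without a nearest neighbor graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold blocking divides an experimental sample into groups of at least $k$ units. Higgins, Sävje and Sekhon showed that the largest within-group distance can be brought within four times its optimum, and that for fixed $k$ and dimension this takes $O(n\log n)$ time and $O(n)$ space. The factor four has a short known proof. The difficult part of the theorem is the running time, which is imported from algorithms for the all-nearest-neighbors problem. We give a proof that avoids that problem. Each unit needs only a list of sufficiently close units, and a single grid supplies all the lists. The width of the grid is found from the gaps between sorted covariate values. The proof is deterministic, keeps the factor exactly four, and assumes nothing beyond sorting and binary search.

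## 1. Introduction

Experimenters guard against chance imbalances by randomizing within blocks of similar units. In a large sample, the blocks must be both homogeneous and cheap to find. Higgins, Sävje and Sekhon [1] proved that these aims are compatible: there is a 4-approximation algorithm for the largest within-block distance that runs in linearithmic time on low-dimensional data.

Their algorithm picks a maximal family of disjoint neighborhoods and attaches the remaining units to it. The same idea appears in the literature on $r$-gather clustering, in the work of Armon [2] and Zeng et al. [3], and it extends to matching [4]. The shortest analyses we know are those of Epasto et al. [5, Section 1.3] and van Dijk et al. [6, Theorem 13]. Each obtains the factor four in a paragraph.

These short arguments take the neighborhoods as given. For its worst-case time bound, [1] cites Vaidya's all-nearest-neighbors algorithm [7]. The well-separated pair decomposition of Callahan and Kosaraju [8] would also serve. Both build a hierarchy of boxes over all distance scales and control its size with packing arguments. For the related radius objective, Ene, Har-Peled and Raichel [9] obtain a factor of $4+\epsilon$ in $O(n\log(n/\epsilon))$ time, again through [8]. Har-Peled and Raichel [10] reach expected linear time with their randomized net-and-prune framework.

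In this paper, we replace the hierarchy with two short lemmas. A bottleneck objective involves only one distance scale. At that scale, a unit in a crowded grid cell can use any of its cellmates, and the other units can search their surroundings exhaustively. The simplification therefore concerns the theorem as a whole, running time included. For the factor-four inequality alone, we give a compact form of the known argument and claim no new idea.

The ingredients have precedents. Marking disjoint neighborhoods follows [1, Appendix D] and [4]. Searching for a scale with a grid-based test follows [9]. Letting only isolated points scan nearby cells follows [10, Section 4.3.2], where net-and-prune supplies the scale. Grids made of strips, with a width chosen from coordinate differences, appear in Datta et al. [11]. We combine these devices and locate the scale by a pigeonhole argument on consecutive gaps.

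## 2. Blocking as a partition problem

Let $V$ be a set of $n$ units, and let $2\le k\le n$. The distances $c_{ij}\ge 0$ are symmetric, have $c_{ii}=0$, and obey the triangle inequality. Ties and zero distances are allowed. Arithmetic operations, comparisons, array accesses and distance evaluations take constant time.

**Definition 1** *A threshold blocking is a partition of $V$ into blocks of at least $k$ units. Its cost is the largest distance between two units in the same block. The least possible cost is denoted $\lambda$.*

The result to be proved consists of Theorems 1–3 and Remarks 1–2 of [1].

**Main theorem** *A threshold blocking of cost at most $4\lambda$ can be found deterministically, using $O(kn)$ space, in the following worst-case times:*

1. *$O(kn)$ for any metric, if the $k-1$ nearest neighbors of each unit are given;*
2. *$O(n^2\log n)$ for any metric;*
3. *$O(kn\log n)$ for points in $\mathbb R^d$, with the dimension and the norm fixed.*

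*Moreover, every run of the algorithm of [1] returns a threshold blocking of cost at most $4\lambda$.*

Let $r_i$ be the smallest number such that at least $k$ units, counting $i$, lie within distance $r_i$ of $i$. The block of $i$ in an optimal blocking provides $k$ units within distance $\lambda$ of $i$, so

$$R\equiv\max_{i\in V} r_i\le\lambda. \tag{1}$$

**Definition 2** *A list for unit $i$ is a sequence $L_i$ that begins with $i$ and contains at least $k$ distinct units, all within distance $R$ of $i$.*

The members of $L_i$ need not be nearest neighbors of $i$. Section 3.4 depends on this freedom.

## 3. An approximately optimal blocking from lists

### 3.1. The algorithm

Given a list for every unit, start with all units unmarked and make two passes:

1. Visit the units in any order. On visiting $s$, if no member of $L_s$ is marked, give every member of $L_s$ the mark $s$.
2. Put each unit $i$ in the block $V_s$, where $s$ is the first mark found when reading $L_i$.

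### 3.2. Validity and complexity

**Theorem 1 (Validity)** *The output is a threshold blocking.*

**Proof.** Marks are never changed, and $L_i$ contains a marked unit once $i$ has been visited. The second pass therefore puts each unit in exactly one block. A marked unit reads its own mark first, so every block $V_s$ contains $L_s$ and has at least $k$ units. □

**Theorem 2 (Complexity)** *Given the nearest neighbors, the algorithm can be run in $O(kn)$ time. Without them, it can be run in $O(n^2\log n)$ time. In both cases $O(kn)$ space suffices.*

**Proof.** The two passes take time and space linear in the total length of the lists. Let $L_i$ consist of $i$ and its $k-1$ nearest neighbors. If these are not given, find them by sorting the distances from one unit at a time. □

### 3.3. Approximate optimality

**Theorem 3 (Approximate optimality)** *The output has cost at most $4\lambda$.*

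**Proof.** If $i\in V_s$, then $i$ read the mark $s$ on some $j\in L_i\cap L_s$, so

$$c_{is}\le c_{ij}+c_{js}\le 2R. \tag{2}$$

Any two members of $V_s$ are thus within $4R\le4\lambda$ of each other. □

**Remark 1 (The original algorithm)** Let $G_{nn}$ be the undirected graph that joins each unit to its $k-1$ nearest neighbors. The algorithm of [1] chooses a maximal independent set $\mathbf S$ in the square of $G_{nn}$, that is, a maximal set of units with pairwise disjoint closed neighborhoods. Those neighborhoods become blocks. Each remaining unit then joins the block of an adjacent unit lying in one of them [1, Section 3.1 and Appendix C].

Every edge of $G_{nn}$ satisfies

$$c_{ij}\le\max(r_i,r_j), \tag{3}$$

so the closed neighborhoods are lists. Visit $\mathbf S$ first, and let each remaining unit place its chosen neighbor second on its list. The two passes then reproduce the given run, and Theorems 1 and 3 apply to it. The directed version in [1, Appendix F] is covered in the same way by the lists used in Theorem 2.

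**Remark 2 (Local optimality)** The same proof gives Theorem 4 of [1]. The units $i,j,s$ in (2) all belong to $V_s$. For the lists of Remark 1, inequality (3) therefore bounds the diameter of $V_s$ by $4\max_{v\in V_s}r_v$. If $U$ is a union of blocks and $\lambda_U$ is the optimal cost of blocking $U$, the argument for (1) gives $r_v\le\lambda_U$ for all $v\in U$. Hence the blocks in $U$ have diameter at most $4\lambda_U$.

### 3.4. Lists from a single grid

Only the third time bound remains. Let $c_{ij}=\|x_i-x_j\|$ with $x_i\in\mathbb R^d$. After rescaling the norm, there is a constant integer $a\ge1$ such that

$$\|x\|_\infty\le\|x\|\le a\|x\|_\infty. \tag{4}$$

One can take $a=d$ for every $\ell_p$ norm, and for the Mahalanobis distance after a linear change of coordinates. Constants below depend only on $a$ and $d$. At the outset, sort the units once by each coordinate.

**Lemma 1** *Given $t\ge0$, one can construct the following in $O(n)$ time and space:*

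1. *a partition of $V$ into cells of diameter at most $t/2$;*
2. *for each cell, a set of units called its window, which contains every unit within distance $t$ of some member of the cell.*

*The windows have total size $O(n)$.*

**Proof.** Put $w=t/(2a)$, and cut each coordinate into consecutively numbered strips in one sweep. A strip starts at the smallest value $y$ not yet covered and takes all values in $[y,y+w]$. The *address* $q_i\in\{1,\dots,n\}^d$ of unit $i$ is its vector of strip numbers. Units with the same address form a cell, whose diameter is at most $aw=t/2$.

Successive strips start more than $w$ apart. Two values with at least $2a$ strips strictly between their own therefore differ by more than $2aw=t$. By (4), $c_{ij}\le t$ thus implies $\|q_i-q_j\|_\infty\le2a$.

Send a copy of each unit $j$ to every address $q_j+z$ with $z\in\{-2a,\dots,2a\}^d$. Group these $(4a+1)^dn=O(n)$ copies by destination, using $d$ passes of radix sort. The copies that arrive at the address of a cell form its window, and those with $z=0$ form the cell itself. □

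Call a unit *crowded* if its cell has at least $k$ members, and *sparse* otherwise. Write $W_i$ for the window of the cell containing $i$. Each cell has fewer than $k$ sparse members, so

$$\sum_{i\text{ sparse}}|W_i|=O(kn). \tag{5}$$

**Lemma 2** *A number $t$ with $t/2\le R\le t$ can be found in $O(kn\log n)$ time and $O(n)$ space.*

**Proof.** For any $t\ge0$, crowded units have $r_i\le t/2$. Hence $R\le t$ exactly when every sparse unit $i$ has at least $k$ members of $W_i$ within distance $t$. By Lemma 1 and (5), this can be tested in $O(kn)$ time and $O(n)$ space. We show that $O(\log n)$ tests suffice.

Test $t=0$ first, and return it if it passes. Otherwise $R>0$. A *gap* is the difference between two consecutive values in one sorted coordinate. Since $R$ is the distance between two units, their largest coordinate difference lies in $[R/a,R]$. That difference is a sum of fewer than $n$ gaps, so some gap $g$ satisfies

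$$\frac{R}{an}\le g\le R. \tag{6}$$

Halve all $d(n-1)$ gaps and sort them. By binary search, find the largest halved gap $h$ that is less than $R$. By (6), it exists and $h\ge R/(2an)$. Starting from $h$, double until the value is at least $R$. This takes at most $\lceil\log_2(2an)\rceil$ further tests and ends at a value $t$ with $t/2<R\le t$. □

**Theorem 4 (Complexity in fixed dimension)** *Lists of length $k$ for all units can be found in $O(kn\log n)$ time and $O(kn)$ space.*

**Proof.** Take $t$ from Lemma 2 and form its cells and windows. A crowded unit lists itself and any $k-1$ cellmates, all of which are within distance $t/2\le R$.

A sparse unit $i$ sorts $W_i$ by distance from $i$, and lists itself and the $k-1$ closest other units. Since $r_i\le t$, the window contains every unit within distance $r_i$ of $i$. The listed units are therefore within $r_i\le R$. By (5), these sorts take $O(kn\log n)$ time in total. □

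Running the two passes on these lists takes a further $O(kn)$ time. With Theorems 1–3 and Remark 1, this proves the main theorem. For fixed $k$, the bounds are $O(n\log n)$ time and $O(n)$ space.

## 4. Discussion

A nearest neighbor graph resolves the surroundings of each unit $i$ at its own scale $r_i$. These scales can differ arbitrarily, which is why the constructions in [7, 8] use a hierarchy. The approximation guarantee involves only the largest scale $R$. Knowing $R$ within a factor of two is enough, and this imprecision does not reach the approximation factor: cells have diameter at most $R$, and sparse units compare exact distances.

The grid lists give the global guarantee of the main theorem, but they need not give the local guarantee of Remark 2, because crowded units choose their cellmates arbitrarily. An investigator who wants that additional property should use true nearest neighbors, and computing those in linearithmic worst-case time still calls for a method such as [7] or [8]. The hardness of approximation proved in [1] is a separate result that we neither use nor reprove.
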